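# How often can an H¹-regularized optimal switching control switch?

Claude

*Autonomous unpublished manuscript*

### Sharp bounds for the heat equation with separated polyhedral heating elements

**Abstract**

The theory of mathematical programs with switching constraints was motivated by a terminal tracking problem for the heat equation with two $H^1$-regularized controls, at most one of which may be nonzero at any time. We determine how often its solutions can switch. For arbitrary measurable heating elements, the switching times $t_k$ of each local minimizer satisfy $\sum_k(T-t_k)<\infty$, and $O(\log^2(1/\varepsilon))$ switches suffice for $\varepsilon$-optimality. Both bounds are sharp in every space dimension if each heating element has a flat piece of boundary inside the domain and away from the boundary of the other element. In that case, every set for which the above sum is small enough is exactly the set of switching times of the unique global minimizer for some target. Moreover, there is a single target for which $\varepsilon$-optimality requires of order $\log^2(1/\varepsilon)$ switches. For one configuration in a cube, the smallness condition can be dropped. In all these examples, the pointwise forms of Mordukhovich- and strong stationarity fail at every switching time, although they are necessary conditions for the discretized problems.

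**Keywords** Chattering · Heat equation · Lower bounds · Optimality conditions · Switching constraints

**Mathematics Subject Classification** 49K20 · 49N60 · 90C33

## 1 Introduction

We consider the optimal control problem

$$
\begin{aligned}
\tfrac12\|y(T,\cdot)-y_d\|_{L^2}^2+\tfrac{\sigma_u}{2}\|u\|_{H^1}^2+\tfrac{\sigma_v}{2}\|v\|_{H^1}^2&\to\min_{y,u,v}\\
\partial_ty-\Delta y&=\chi_{\Omega_u}u(t)+\chi_{\Omega_v}v(t)&&\text{in }(0,T)\times\Omega\\
\mathbf n\cdot\nabla y&=0&&\text{on }(0,T)\times\partial\Omega\\
y(0,\cdot)&=y_0&&\text{in }\Omega\\
u(t)v(t)&=0&&\text{on }[0,T].
\end{aligned}\tag{P}
$$

Here, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, the heating elements $\Omega_u,\Omega_v\subset\Omega$ are measurable, $y_0,y_d\in L^2(\Omega)$, and $T,\sigma_u,\sigma_v>0$. Bounds $\underline u\le u\le\overline u$ and $\underline v\le v\le\overline v$ may be added throughout, provided they are continuous and satisfy $\underline u,\underline v<0<\overline u,\overline v$ on $[0,T]$.

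A *switching time* of feasible controls is a point of $\operatorname{supp}u\cap\operatorname{supp}v\cap(0,T)$. The *number of switches* is the supremum of all $n$ for which there are $t_0<\dots<t_n$ at which $u$ and $v$ are alternately nonzero. It is zero for $u=v=0$.

Problem (P) is the model from which Mehlitz [5] derived mathematical programs with switching constraints; see also Clason et al. [4] for the role of the $H^1$-regularization. He noted that (P) has a solution and proved that local minimizers of its discretizations are strongly stationary, see [5, Section 2, Theorem 6.1]. Since ease of implementation is one reason to impose a switching constraint, one would like to strengthen the first statement to the existence of a solution with finitely many switches. One would also like the second statement to hold for (P) itself. We show that neither improvement is possible, and we quantify the failure of the first.

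Our examples need the following assumption.

**(A)** There is an open ball $\mathbb B\subset\Omega$ such that $\Omega_u\cap\mathbb B$ is a half-ball and $\chi_{\Omega_v}$ is constant on $\mathbb B$. There is a second ball with the roles of $\Omega_u$ and $\Omega_v$ exchanged.

It holds, for example, if the elements are full-dimensional polytopes, or intervals for $d=1$, with disjoint closures contained in $\Omega$.

Without (A), we prove that the set $E$ of switching times of any local minimizer satisfies

$$\sum_{t\in E}(T-t)<\infty,\tag{1}$$

and that allowing only $N$ switches raises the optimal value by at most $C\,2^{-\sqrt N/4}$. Under (A), every set satisfying (1) occurs at a unique global minimizer once finitely many of its points are deleted. Moreover, for a suitable target, allowing only $N$ switches raises the optimal value by at least $e^{-C\sqrt N}$ for every $N\ge1$.

The closest earlier results concern convex problems. For sparse boundary control of the one-dimensional heat equation, Tröltzsch and Wachsmuth [12] showed that switching points can accumulate only at $T$, provided the target is not attained. Christof [3] constructed a bang-bang solution of a parabolic boundary control problem with infinitely many switching points. In these works, the control is a pointwise function of the adjoint state. The switching null controls of [2, 13] are likewise selected by comparing adjoint observations pointwise. Bounds on the number of switches of binary controls are imposed as constraints in [1].

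Such a pointwise rule is not available for (P). The $H^1$-norm couples different times, so the switching times form a free boundary. Furthermore, (P) is nonconvex, so a solution of the optimality system need not be optimal. We know of no earlier example of infinite switching for (P). Our main tools are a comparison argument which limits the switches between sign changes of the adjoint observations, and a certificate of global optimality.

The article proceeds as follows. Section 2 illustrates the certificate, and Sect. 3 collects preliminaries. The upper bounds are derived in Sect. 4. In Sect. 5, we construct minimizers with prescribed switching times. They yield the lower bound of Sect. 6 and the statement on stationarity in Sect. 7. Section 8 lists open questions.

## 2 A motivating example

Let $\mathcal C:=\{(x_1,x_2)\in\mathbb R^2\mid x_1x_2=0\}$. If $W\in H^1(0,T)^2$ takes values in $\mathcal C$, then so does $W'$ almost everywhere, since the derivative of a Sobolev function vanishes a.e. on its zero set. Hence, for each $\Phi=(\varphi,\psi)\in H^1(0,T)^2$,

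$$\|W-\Phi\|_{H^1}^2\ge\int_0^T\operatorname{dist}^2(\Phi,\mathcal C)+\operatorname{dist}^2(\Phi',\mathcal C).$$

In general, this bound is not attained, because $\Phi$ and $\Phi'$ are closest to different axes. Now take $w\in C^1[0,T]$ and $\Phi:=(w+w^2,w-w^2)$. Then

$$\varphi^2-\psi^2=4w^3,\qquad \varphi'^2-\psi'^2=8ww'^2.$$

These expressions never have opposite signs, so the bound is attained by $(\varphi\chi_{\{w>0\}},\psi\chi_{\{w<0\}})$. This pair solves a nonconvex projection problem globally and switches at each simple zero of $w$. In Sect. 5, we produce a perturbed version of this structure from the adjoint equation of (P).

## 3 Preliminaries

We write $\|\cdot\|$ for the norm of $H^1(0,T)$ or $H^1(0,T)^2$, given by $\|W\|^2=\int|W|^2+|W'|^2$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. Positive constants $c,C$ may change from line to line.

Let $e^{s\Delta}$ be the Neumann heat semigroup. We reverse time, $s=T-t$, and put

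$$W(s)=(U(s),V(s)):=\big(\sqrt{\sigma_u}\,u(T-s),\sqrt{\sigma_v}\,v(T-s)\big),$$

$$f_1(s):=\sigma_u^{-1/2}e^{s\Delta}\chi_{\Omega_u},\qquad f_2(s):=\sigma_v^{-1/2}e^{s\Delta}\chi_{\Omega_v},\qquad y^*:=y_d-e^{T\Delta}y_0.$$

By the spectral theorem, $f_1,f_2$ are holomorphic for $\operatorname{Re}s>0$ and satisfy $\|f_i(s)\|_2\le\kappa$ there for some $\kappa>0$. Problem (P) amounts to minimizing

$$J(W):=\tfrac12\|SW-y^*\|_2^2+\tfrac12\|W\|^2,\qquad SW:=\int_0^T(Uf_1+Vf_2)\,ds,\tag{2}$$

over the set $\mathcal F$ of all $W\in H^1(0,T)^2$ which satisfy $UV=0$ and the control bounds, if present. Fix $\gamma>0$ such that these bounds are inactive wherever $|W|\le\gamma$. The set $\mathcal F$ is weakly sequentially closed, so a global minimizer exists. We define

$$\operatorname{gap}(N):=\inf\{J(W)\mid W\in\mathcal F\text{ has at most }N\text{ switches}\}-\min_{\mathcal F}J.$$

For $q\in L^2(\Omega)$, the *adjoint observation* is

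$$\mathcal Oq(s):=\Big(\int_\Omega qf_1(s),\int_\Omega qf_2(s)\Big).$$

Given $W\in\mathcal F$, let $q:=y^*-SW$ and $(a,b):=\mathcal Oq$. Expanding the square gives

$$J(\tilde W)-J(W)=L(\tilde W)-L(W)+\tfrac12\|S(\tilde W-W)\|_2^2,\tag{3}$$

where $L(\tilde W):=\frac12\|\tilde W\|^2-\int(a\tilde U+b\tilde V)$. We also have

$$\|S(\tilde W-W)\|_2\le\kappa\int_0^T|\tilde U-U|+|\tilde V-V|.\tag{4}$$

We use two classical facts, see [7, Theorems 15.21, 15.23]. First, the zeros in $(0,T]$ of a nonzero bounded holomorphic function on the right half-plane have a finite sum. This is Blaschke's condition after a Cayley transform. Second, for distinct $\zeta_k\in(0,1)$ with $\sum_k(1-\zeta_k)<\infty$, the product

$$B(\zeta):=\prod_kB_k(\zeta),\qquad B_k(\zeta):=\frac{\zeta_k-\zeta}{1-\zeta_k\zeta},$$

is holomorphic and bounded by $1$ on the unit disc $\mathbb D$. Its zeros are exactly the $\zeta_k$, and they are simple. Smoothing $B$ by a vanishing factor is also classical, cf. [10]. We need the following version.

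**Lemma 3.1** *The function $G(\zeta):=(1-\zeta)^{14}B(\zeta)$ and its derivatives up to order $7$ are bounded on $\mathbb D$ in terms of an upper bound for $\sum_k(1-\zeta_k)$. Moreover, $G$ and $G'$ tend to $0$ as $\zeta\to1$.*

*Proof* Fix $\zeta_*\in\mathbb D$ and put $r:=|1-\zeta_*|$. Then $|1-\zeta_k\zeta_*|\ge r/2$. For $|\zeta-\zeta_*|\le r^2/8$, we obtain $|1-\zeta_k\zeta|\ge r/4$ and $|\zeta|^2-1\le3r^2/8$. Therefore,

$$|B_k(\zeta)|^2=1+\frac{(1-\zeta_k^2)(|\zeta|^2-1)}{|1-\zeta_k\zeta|^2}\le1+12(1-\zeta_k).$$

Cauchy's estimates for the partial products give $|B^{(j)}(\zeta_*)|\le Cr^{-2j}$ for $j\le7$. The claims follow from Leibniz's rule. □

## 4 Upper bounds

### 4.1 A local bound

An *arc* of $W\in\mathcal F$ is a connected component of $\{s\in[0,T]\mid W(s)\ne0\}$. On an arc, one of the two components has no zero and the other vanishes identically. Accordingly, we speak of $U$-arcs and $V$-arcs.

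In the next lemma, $f_1,f_2$ in (2) may be arbitrary measurable functions with $\|f_i(s)\|_2\le\kappa$.

**Lemma 4.1** *Let $W$ minimize $J$ over $\{\tilde W\in\mathcal F\mid\|\tilde W-W\|\le r\}$, where $r>0$, and let $\|W\|,\|q\|_2\le M$. There is $\delta=\delta(\kappa,\gamma,r,M)>0$ with the following property. If $K\subset(0,T)$ is an open interval of length at most $\delta$ on which none of $a$, $b$, $a+b$, $a-b$ takes both signs, then $K$ contains at most three arcs.*

*Proof* Let $\delta\le1$, $\kappa^2\delta^3\le1/2000$, and $M\sqrt\delta\le\gamma/2$. Suppose that $K$ contains four arcs. Then $W$ has a zero in $K$, so $|W|\le\gamma/2$ on $K$ and the bounds are inactive there. After changing the signs of $(U,f_1)$ or $(V,f_2)$, and exchanging these pairs if necessary, we have $a\ge b\ge0$ on $K$.

*Step 1: Single arcs.* On a $U$-arc $(\alpha,\beta)\subset K$ of length $\tau$, we have $-U''+U=a$ and $U(\alpha)=U(\beta)=0$. Thus $U>0$ on the arc, and

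$$p_\alpha:=U'(\alpha+)=\int_\alpha^\beta a(x)\frac{\sinh(\beta-x)}{\sinh\tau}\,dx\in(0,\kappa M\delta].$$

Likewise, $p_\beta:=-U'(\beta-)\in(0,\kappa M\delta]$. We call these numbers the end speeds. The formula $U'(s)=p_\alpha\cosh(s-\alpha)-\int_\alpha^s\cosh(s-x)a(x)\,dx$ and its counterpart at $\beta$ give

$$-2p_\beta\le U'\le2p_\alpha,\qquad U\le2\tau\min\{p_\alpha,p_\beta\}.\tag{5}$$

The same holds for $V$-arcs, with $b$ in place of $a$. The competitors in Steps 3 and 4 therefore differ from $W$ by functions which vanish outside $K$ and have $W^{1,\infty}$-norm at most $C\kappa M\delta$. We decrease $\delta$ so that they are feasible and within distance $r$ of $W$.

*Step 2: Junctions.* For $\xi\in C_c^\infty(K)$ and small $|\varepsilon|$, the functions $W\circ(\mathrm{id}+\varepsilon\xi)$ are feasible. They converge to $W$ in $H^1$ as $\varepsilon\to0$. Differentiating their cost at $\varepsilon=0$ yields

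$$\int_K\tfrac12|W'|^2\xi'+(W-(a,b))\cdot W'\,\xi=0.$$

Hence $|W'|$ has a continuous representative on $K$, which is the Weierstrass–Erdmann corner condition.

Let $\beta\in K$ be the right endpoint of an arc contained in $K$. By Step 1, $|W'|$ is positive on an interval around $\beta$. There, the zero set of $W$ has measure zero. By Rolle's theorem, this interval contains no arc. Thus $\beta$ is its only zero, and another arc starts at $\beta$ with the same speed.

It follows that $K$ contains four consecutive arcs which share their endpoints. Two adjacent ones cannot have the same type. Otherwise, the differential equation would hold across their common endpoint, where the derivative jumps by Step 1.

Consequently, there is a $U$-arc $A_0$ adjacent to two $V$-arcs $A_1,A_2\subset K$. Let $\tau_i$ be the length of $A_i$. For $i=1,2$, let $x_i$ be the common endpoint of $A_0$ and $A_i$, and let $p_i$ be the speed there.

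*Step 3: The arc $A_0$ is short.* Fix $i\in\{1,2\}$ and put

$$h:=\min\{\tau_0,\tau_i\},\qquad H(s):=p_i(h-|s-x_i|)_+.$$

On $A_0\cup\{x_i\}\cup A_i$, replace $W$ by $(U+V+H,0)$.

Passing from $(U,V)$ to $(U+V,0)$ does not increase $L$, since $a\ge b$ and $V\ge0$. The function $\rho:=U+V$ satisfies $-\rho''+\rho\le a$ on both arcs, and $\rho'$ jumps from $-p_i$ to $p_i$ at $x_i$. Integration by parts shows that adding $H$ changes $L$ by at most

$$-2p_iH(x_i)+\tfrac12\|H\|^2\le-\tfrac23p_i^2h.$$

By (5), the integral in (4) is at most $2\int_{A_i}V+\int H\le5p_i\tau_i^2$. Optimality and (3) imply

$$h\le\tfrac{75}{4}\kappa^2\tau_i^4<\tau_i/100.$$

Thus $\tau_0<\tau_i/100$ for $i=1,2$.

*Step 4: Removing $A_0$ lowers the cost.* Now put

$$h:=\min\{\tau_1,\tau_2\},\qquad p:=\max\{p_1,p_2\},\qquad H(s):=\tfrac p2(h-\operatorname{dist}(s,A_0))_+.$$

Set $U$ to zero on $A_0$ and replace $V$ by $V+H$. By the differential equation and (5), the first operation raises $L$ by

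$$\tfrac12\int_{A_0}U^2+U'^2\le4p^2\tau_0\le p^2h/25.$$

Since $b\ge0$, the second one changes $L$ by at most

$$-\tfrac12(p_1+p_2)ph+\tfrac12\|H\|^2\le-\tfrac12p^2h+\tfrac38p^2h.$$

The integral in (4) is at most $2p\tau_0^2+\frac p2(h^2+h\tau_0)\le ph^2$. By (3), the cost changes by at most $p^2h\,(\frac1{25}-\frac18+\frac1{4000})<0$. This contradicts optimality. □

### 4.2 Summability and approximation

We return to the functions $f_1,f_2$ of problem (P).

**Theorem 4.1** *The set of switching times of every $H^1$-local minimizer of (P) satisfies (1).*

*Proof* The functions $a$, $b$, $a\pm b$ are bounded and holomorphic on the right half-plane. Collect the zeros in $(0,T]$ of those which do not vanish identically. They have a finite sum. After adding finitely many points, we obtain $T=x_0>x_1>\cdots$, ending at or converging to $0$, such that $\sum_jx_j<\infty$ and Lemma 4.1 applies to each interval $(x_{j+1},x_j)$.

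The arcs are therefore locally finite in $(0,T]$. In the variable $s$, each switching time is then the right endpoint of an arc. The interval $(x_{j+1},x_j]$ contains at most four right endpoints of arcs. Hence all these endpoints sum to at most $4\sum_jx_j$. □

Next, we apply Lemma 4.1 to an approximate problem. The approximation uses polynomials on a geometric mesh, as in $hp$-methods [8].

**Theorem 4.2** *For each instance of (P), there is $C>0$ such that $\operatorname{gap}(N)\le C\,2^{-\sqrt N/4}$ for all $N\ge0$.*

*Proof* Fix $n\ge1$. Let $f_i^n:=0$ on $(0,2^{-n}T]$. On $(2^{-j}T,2^{1-j}T]$, $j=1,\dots,n$, let $f_i^n$ be the Taylor polynomial of degree $n-1$ of $f_i$ at the midpoint. By Cauchy's estimates, the Taylor term of order $m$ has norm at most $\kappa3^{-m}$ on this interval. Thus

$$\|f_i^n(s)\|_2\le2\kappa,\qquad\int_0^T\|f_i-f_i^n\|_2\,ds\le2\kappa T\,2^{-n}.$$

Define $J_n$ by (2) with $f_i^n$ in place of $f_i$, and let $W_n$ minimize $J_n$ over $\mathcal F$. Comparison with $W=0$ bounds the norms of $W_n$ and of its residual by $\|y^*\|_2$. The same bound holds for minimizers of $J$. Since $H^1(0,T)$ embeds into $L^\infty(0,T)$, we have $|J-J_n|\le C2^{-n}$ on the ball of radius $\|y^*\|_2$. Hence

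$$J(W_n)\le\min_{\mathcal F}J+C2^{-n}.$$

Lemma 4.1 applies to $W_n$ with $\delta$ independent of $n$. The associated functions $a$, $b$, $a\pm b$ vanish on the first mesh interval and are polynomials of degree less than $n$ on the others. We can therefore divide $(0,T)$ into at most $4n^2+T/\delta$ intervals covered by the lemma. Each arc lies in one of them or contains one of their endpoints. So $W_n$ has at most $16n^2+4T/\delta$ switches.

For large $N$, take the largest $n$ for which this number is at most $N$. For the remaining $N$, use $W=0$. □

## 5 Optimal controls with prescribed switching times

### 5.1 A certificate of global optimality

The example of Sect. 2 tolerates a variable coefficient in front of $w^2$. As is customary when exact solutions are constructed, we choose the target last.

**Lemma 5.1** *Let $w\in C^1[0,T]$, and let $\theta$ be a positive Lipschitz function on $[0,T]$ with $|\theta'|\le2\theta$ a.e. Suppose that $\Phi=(\varphi,\psi):=(w+\theta w^2,w-\theta w^2)$ is of class $C^2$ and satisfies*

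$$-\Phi''+\Phi=\mathcal Oq,\qquad\Phi'(0)=\Phi'(T)=0\tag{6}$$

*for some $q\in L^2(\Omega)$. Put $\bar W:=(\varphi\chi_{\{w>0\}},\psi\chi_{\{w<0\}})$ and $y^*:=S\bar W+q$. If $|\bar W|\le\gamma$, then $\bar W$ is the unique global minimizer of $J$ over $\mathcal F$. Moreover, each $W\in\mathcal F$ satisfies*

$$J(W)-J(\bar W)\ge\int_{Z(W)}\theta|w|^3,\tag{7}$$

*where $Z(W):=\{w>0,\,U=0\}\cup\{w<0,\,V=0\}$.*

*Proof* The function $\bar W$ is Lipschitz continuous and feasible. By (6), $L(W)=\frac12\|W-\Phi\|^2-\frac12\|\Phi\|^2$. Hence (3) gives

$$2\big(J(W)-J(\bar W)\big)\ge\|W-\Phi\|^2-\|\bar W-\Phi\|^2.$$

We estimate the integrand of the right-hand side almost everywhere.

On $\{w>0,\,U\ne0\}$, we have $V=V'=0$. The integrand equals $(U-\varphi)^2+(U'-\varphi')^2$, which is at least $|W-\bar W|^2$.

On $\{w>0,\,U=0\}$, we have $U'=0$. The integrand is at least

$$\varphi^2+\varphi'^2-\psi^2-\psi'^2=4w\big(\theta w^2+2\theta w'^2+\theta'ww'\big)\ge2\theta w^3,$$

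because $|\theta'ww'|\le\theta(\frac12w^2+2w'^2)$.

The set $\{w<0\}$ is treated symmetrically. On $\{w=0\}$, the functions $\Phi$, $\bar W$, and their derivatives vanish a.e. Altogether,

$$J(W)-J(\bar W)\ge\int_{Z(W)}\theta|w|^3+\frac12\int_{(0,T)\setminus Z(W)}|W-\bar W|^2.$$

This proves (7). If the right-hand side is zero, then $Z(W)$ is a null set and $W=\bar W$. □

The requirement $|\bar W|\le\gamma$ can always be met by replacing $(w,\theta,q)$ with $(\varepsilon w,\theta/\varepsilon,\varepsilon q)$ for small $\varepsilon>0$.

### 5.2 Construction of adjoint observations

Assume (A), and let

$$\Sigma:=\{s\in\mathbb C\mid0<|s|<2T,\ |\arg s|<\pi/3\}.$$

We first show that rapidly decaying exponentials are nearly adjoint observations, whatever the spectrum of $\Omega$ may be.

**Lemma 5.2** *There are $c_0,C>0$ such that for all $\lambda\ge1$ and $\mathbf p\in\mathbb R^2$ there is $q_{\lambda,\mathbf p}\in C_c^\infty(\Omega)$, linear in $\mathbf p$, with*

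$$\|q_{\lambda,\mathbf p}\|_2+\|\Delta^2q_{\lambda,\mathbf p}\|_2\le C\lambda^{5/2}|\mathbf p|,$$

$$|\mathcal Oq_{\lambda,\mathbf p}(s)-e^{-\lambda s}\mathbf p|\le C\lambda^{-2}e^{-c_0/|s|}|\mathbf p|\qquad(s\in\Sigma).$$

*Proof* By symmetry and linearity, it suffices to treat $\mathbf p=(1,0)$. Choose coordinates in which $\mathbb B$ is centered at $0$ and $\Omega_u\cap\mathbb B=\{x_1>0\}\cap\mathbb B$. Let $\Gamma_s$ and $\Gamma^1_s$ be the heat kernels of $\mathbb R^d$ and $\mathbb R$. Put

$$Y(s):=e^{s\Delta}\chi_{\Omega_u},\qquad Y_0(s):=\Gamma_s*\chi_{\{x_1>0\}},$$

so that $\partial_1Y_0(s,x)=\Gamma^1_s(x_1)$.

Take $\xi\in C_c^\infty(\mathbb B)$ with $\xi=1$ on $\frac12\mathbb B$. Duhamel's formula for $\xi Y$ in $\mathbb R^d$ shows that, on $\frac14\mathbb B$,

$$
\begin{aligned}
Y(s)-Y_0(s)={}&\Gamma_s*(\xi\chi_{\Omega_u}-\chi_{\{x_1>0\}})\\
&+s\int_0^1\Gamma_{(1-\tau)s}*\big(Y(\tau s)\Delta\xi-2\operatorname{div}(Y(\tau s)\nabla\xi)\big)\,d\tau.
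\end{aligned}
$$

This identity extends from real $s$ to $\Sigma$ by analyticity. All distributions convolved here vanish on $\frac12\mathbb B$, and $\|Y\|_2$ is bounded on $\Sigma$. For $s\in\Sigma$, we have

$$|\partial^\alpha\Gamma_s(x)|\le C_\alpha|s|^{-(d+|\alpha|)/2}e^{-|x|^2/(16|s|)}.$$

Thus the spatial derivatives of $Y-Y_0$ up to order $5$ are $O(e^{-c/|s|})$ on $\frac14\mathbb B$. The same argument applies to $e^{s\Delta}\chi_{\Omega_v}$, with a constant in place of $Y_0$.

Choose a smooth cutoff $\vartheta(x)=\vartheta_1(x_1)\vartheta_2(x_2,\dots,x_d)$ supported in $\frac14\mathbb B$, with $\vartheta_1=1$ near $0$ and $\int\vartheta_2=1$. For $d=1$, omit $\vartheta_2$. Set

$$q_{\lambda,\mathbf p}:=-\sqrt{\sigma_u}\,\partial_1\big(\vartheta(x)\cos(\sqrt\lambda\,x_1)\big).$$

The norm bound is immediate. Integrating by parts and then over $x_2,\dots,x_d$, we obtain

$$\mathcal Oq_{\lambda,\mathbf p}(s)=\int_{\mathbb R}\cos(\sqrt\lambda\,x_1)\big(\Gamma_s^1(x_1)\mathbf p+\rho(s,x_1)\big)\,dx_1.$$

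Here, $\rho(s,\cdot)$ is a Schwartz function. It consists of $(\vartheta_1-1)\Gamma^1_s\mathbf p$ and of the remainders estimated above, so $\|\partial_1^4\rho(s,\cdot)\|_{L^1}\le Ce^{-c_0/|s|}$ for some $c_0>0$. The first term integrates to $e^{-\lambda s}\mathbf p$. Four integrations by parts bound the second one as claimed. □

Let $\mathcal X$ be the real Banach space of holomorphic functions $h\colon\Sigma\to\mathbb C^2$ which are real on the real axis and satisfy

$$\|h\|_{\mathcal X}:=\sup_{s\in\Sigma}e^{c_0/|s|}|h(s)|<\infty.$$

Fix $\Lambda\ge2$. A *profile* $\Psi$ is a pair of power series $F^\pm(\zeta)=\sum_{n\ge0}F_n^\pm\zeta^n$ with $F_n^\pm\in\mathbb R^2$ and bounded fourth derivatives on $\mathbb D$. We write

$$\Psi(s):=e^sF^+(e^{-\Lambda s})+e^{-s}F^-(e^{-\Lambda s}),\qquad|\Psi|_*:=\sup_{\mathbb D}|F^+|+\sup_{\mathbb D}|F^-|.$$

Since $F_n^\pm=O(n^{-4})$, the series

$$q_\Psi:=\sum_{n\ge1}\big(q_{\Lambda n-1,F_n^+}+q_{\Lambda n+1,F_n^-}\big)$$

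converges in the domain of the squared Neumann Laplacian. Since $|F_n^\pm|\le|\Psi|_*$, Lemma 5.2 gives

$$\mathcal Oq_\Psi+e^sF_0^++e^{-s}F_0^-=\Psi+\mathcal E\Psi,\qquad\|\mathcal E\Psi\|_{\mathcal X}\le C\Lambda^{-2}|\Psi|_*,\tag{8}$$

with a linear map $\mathcal E$. The terms $e^{\pm s}F_0^\pm$ solve the homogeneous version of the equation in (6). Hence

$$\Phi:=\Psi+\mathcal E\Psi\in C^2[0,T]^2\quad\text{satisfies}\quad-\Phi''+\Phi=\mathcal O(q_\Psi-\Delta^2q_\Psi).\tag{9}$$

The error $\mathcal E\Psi$ is small, but it destroys the exact zeros which Lemma 5.1 requires. We restore them by a division argument. Let $s_k\in(0,T)$ be distinct points with

$$\Lambda\sum_ks_k\le\tfrac1{16}.\tag{10}$$

Define $G$ by Lemma 3.1 with $\zeta_k:=e^{-\Lambda s_k}$, and put $g(s):=G(e^{-\Lambda s})$. On $[0,T]$, we have $|g|\le1$ and $|g'(s)|\le C\Lambda e^{-\Lambda s}$. Until the end of the proof of Theorem 5.1, all constants are independent of $\Lambda$ and of the points $s_k$.

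**Lemma 5.3** *There is $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and points satisfying (10), there is a linear map $\mathcal P$ from $\mathcal X$ to the profiles with*

$$|\mathcal Ph|_*\le C\|h\|_{\mathcal X},\qquad(h-\mathcal Ph)'(T)=0,\qquad h-\mathcal Ph=g^2R\ \text{ on }(0,T].$$

*Here, $R$ is continuously differentiable and satisfies $|R|+\Lambda^{-1}|R'|\le C\|h\|_{\mathcal X}$ on $(0,T]$.*

*Proof* We use the classical splitting of a function by Cauchy integrals. Work in the coordinate $z=1-\zeta$, put $z_k:=1-\zeta_k$, and note that $\sum_kz_k\le1/16$. Let

$$D_j:=\{z\mid0<|z|<j/8,\ |\arg z|<j\pi/24\},\qquad j=1,\dots,4.$$

For $z\in D_4$, the number

$$s=-\frac{\log(1-z)}{\Lambda}=\frac z\Lambda\int_0^1\frac{d\tau}{1-\tau z}$$

satisfies $|\arg s|<\pi/3$ and $|s|\le2|z|/\Lambda$. For large $\Lambda$, the function $\tilde h(z):=e^sh(s)$ is therefore holomorphic on $D_4$, and

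$$|\tilde h(z)|\le C\|h\|_{\mathcal X}\,e^{-c_0\Lambda/(2|z|)}.$$

Outside $D_1$, we have $|z-z_k|\ge c|z|$. Since $1/B_k=1+z_k(2-z)/(z-z_k)$, it follows that

$$|G|\ge|z|^{14}e^{-C/|z|}\qquad(\zeta\in\mathbb D,\ z\notin D_1).\tag{11}$$

For large $\Lambda$, the quotient $m:=\tilde h/G^2$ thus satisfies $|m|\le C\|h\|_{\mathcal X}e^{-1/|z|}$ on $D_4\setminus D_1$. Define

$$m_j(z):=\frac1{2\pi i}\oint_{\partial D_j}\frac{m(\omega)}{\omega-z}\,d\omega,\qquad j=1,3.$$

Cauchy's formula gives $m=m_3-m_1$ on $D_3\setminus\overline{D_1}$. The vertex contributes nothing because $m$ tends to zero there.

We have $|\omega-z|\ge c|\omega|$ if $\omega\in\partial D_3$ and $z\in\overline{D_2}$, and also if $\omega\in\partial D_1$ and $z\notin D_2$. Hence $m_3$ on $D_2$ and $m_1$ outside $D_2$ are bounded by $C\|h\|_{\mathcal X}$, together with their derivatives up to order $4$. By Cauchy's estimates, the same holds for $\tilde h$ on $D_2$.

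The formulas

$$F:=\tilde h-G^2m_3\ \text{ on }D_3,\qquad F:=-G^2m_1\ \text{ outside }\overline{D_1}$$

agree on the overlap. They define a holomorphic function of $\zeta\in\mathbb D$, which has real coefficients by symmetry. By Lemma 3.1, $F$ and its derivatives up to order $4$ are bounded by $C\|h\|_{\mathcal X}$.

For $s\in(0,T]$ and $z=1-e^{-\Lambda s}$, we obtain $h(s)-e^{-s}F(e^{-\Lambda s})=g(s)^2R_0(s)$, where

$$R_0=e^{-s}m_3(z)\ \text{ if }z<\tfrac14,\qquad R_0=h/g^2+e^{-s}m_1(z)\ \text{ if }z\ge\tfrac14.$$

The two expressions agree near $z=1/4$. In the second range, $|g|\ge c$ by (11). Moreover, $|h|+|h'|\le C\|h\|_{\mathcal X}$ on $(0,T]$ by Cauchy's estimates. Thus $R_0$ satisfies the bounds required of $R$.

It remains to correct the derivative at $T$. We have $|(g^2R_0)'(T)|\le C\|h\|_{\mathcal X}$, since $\Lambda e^{-\Lambda T}$ is bounded. For large $\Lambda$, we also have $(e^sg^2)'(T)\ge c$. Put

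$$\beta:=\frac{(g^2R_0)'(T)}{(e^sg^2)'(T)}\in\mathbb R^2,\qquad\mathcal Ph:=e^{-s}F(e^{-\Lambda s})+\beta e^sg^2.$$

All claims hold with $R:=R_0-\beta e^s$. □

### 5.3 Realization of switching times

**Theorem 5.1** *Assume (A). There is $\varepsilon_0>0$, depending only on $\Omega,\Omega_u,\Omega_v,T,\sigma_u,\sigma_v$, with the following property. For each $E\subset(0,T)$ with $\sum_{t\in E}(T-t)\le\varepsilon_0$, there is $y_d\in L^2(\Omega)$ such that (P) has a unique global minimizer, and its set of switching times is exactly $E$.*

*Proof* Let $\Lambda$ be large, put $\varepsilon_0:=1/(16\Lambda)$, and let the $s_k$ enumerate $T-E$. Then (10) holds. Consider the profile

$$\Psi_0:=\cosh(T-s)\,(g+g^2,\,g-g^2)-\beta_0e^sg^2,$$

where $\beta_0\in\mathbb R^2$ is chosen such that $\Psi_0'(T)=0$. Then $|\beta_0|\le C\Lambda e^{-\Lambda T}\le C\Lambda^{-2}$ and $|\Psi_0|_*\le C$.

By (8) and Lemma 5.3, the operator $\mathcal E\mathcal P$ on $\mathcal X$ has norm at most $C\Lambda^{-2}$. For large $\Lambda$, the equation

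$$h=\mathcal E\Psi_0-\mathcal E\mathcal Ph$$

therefore has a solution with $\|h\|_{\mathcal X}\le C\Lambda^{-2}$. Put $\Psi:=\Psi_0-\mathcal Ph$, so that $\mathcal E\Psi=h$.

The function $\Phi:=\Psi+\mathcal E\Psi=\Psi_0+(h-\mathcal Ph)$ satisfies (9) and $\Phi'(T)=0$. By Lemma 5.3, it has the form

$$\Phi=\cosh(T-s)\,(g+g^2,\,g-g^2)+g^2\,(R_++R_-,\,R_+-R_-),$$

where $|R_\pm|\le C\Lambda^{-2}$ and $|R_\pm'|\le C\Lambda^{-1}$. Since $g(0)=g'(0)=0$, we also have $\Phi'(0)=0$. Thus (6) holds.

Furthermore, $\Phi=(w+\theta w^2,w-\theta w^2)$ with

$$w:=g\,\big(\cosh(T-s)+gR_+\big),\qquad\theta:=\frac{\cosh(T-s)+R_-}{\big(\cosh(T-s)+gR_+\big)^2}.$$

From $|g|\le1$ and $|g'|\le C\Lambda$, we obtain

$$\theta'/\theta=\tanh(T-s)+O(\Lambda^{-1}).$$

We can therefore fix $\Lambda$, independently of $E$, such that

$$\theta\ge c,\qquad|\theta'|\le2\theta,\qquad\cosh(T-s)+gR_+\ge\tfrac12.\tag{12}$$

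The zeros of $w$ in $(0,T]$ are then exactly the $s_k$, and they are simple. After scaling, Lemma 5.1 proves the claim with $y_d:=y^*+e^{T\Delta}y_0$. □

Theorems 4.1 and 5.1 together describe all possible ways in which switching times can accumulate.

**Corollary 5.1** *Assume (A). A set $E\subset(0,T)$ agrees, up to finitely many points, with the set of switching times of a local minimizer of (P) for some target if and only if (1) holds. The same is true with "the unique global minimizer" in place of "a local minimizer".*

In the following example, no points need to be excepted.

**Example 5.1** Let $\ell:=(\sqrt2-1)\pi$ and

$$\Omega:=(0,\pi)^3,\qquad\Omega_u:=(0,\ell)^3,\qquad\Omega_v:=(\pi-\ell,\pi)\times(0,\ell)^2,$$

with the remaining data arbitrary. We show that *every $E\subset(0,T)$ satisfying (1) is the set of switching times of the unique global minimizer for some target.*

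A positive integer is a sum of three squares unless it has the form $4^i(8j+7)$, see [9, Appendix to Chapter IV]. Thus each positive $n\equiv1,2\pmod4$ can be written as $k_1^2+k_2^2+k_3^2$ with integers $k_i\ge0$. At least one $k_i$ is odd, and at least one is even. The eigenfunction $\prod_i\cos(k_ix_i)$ has the adjoint observation

$$e^{-ns}\,\big(\sigma_u^{-1/2},\,(-1)^{k_1}\sigma_v^{-1/2}\big)\prod_{i=1}^3\int_0^\ell\cos(k_ix)\,dx.$$

For integers $j\ge1$, we have $\operatorname{dist}(j\sqrt2,\mathbb Z)\ge1/(4j)$, and hence $|\sin(j\ell)|\ge1/(2j)$. The product therefore has modulus at least $1/(8n^3)$. Permuting the $k_i$ produces both signs. Consequently, each $e^{-ns}\mathbf p$ with $\mathbf p\in\mathbb R^2$ is the adjoint observation of a function of norm at most $Cn^3|\mathbf p|$.

Let the $s_k$ enumerate $T-E$, and define $G$ with $\zeta_k:=e^{-4s_k}$. Put

$$w(s):=e^{-s}\exp(\beta e^{-4s})\,G(e^{-4s}),\qquad\theta:=1.$$

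Since $w(T)\ne0$, we can choose $\beta\in\mathbb R$ such that $w'(T)=0$. By Lemma 3.1, $w'(0)=0$ and

$$(w+w^2,w-w^2)=\sum_{n\equiv1,2\ (\mathrm{mod}\ 4)}e^{-ns}\mathbf p_n,\qquad|\mathbf p_n|=O(n^{-7}).$$

As $\sum n^3(1+n^2)|\mathbf p_n|<\infty$, condition (6) holds for some $q\in L^2(\Omega)$. Lemma 5.1 applies after scaling.

## 6 A lower bound for the number of switches

We now show that the square root in Theorem 4.2 cannot be improved. The choice of switching times is borrowed from rational approximation, where exponentially clustered nodes go back to Newman [6]; see also [11].

**Theorem 6.1** *Assume (A). There are $y_d\in L^2(\Omega)$ and $C>0$ such that*

$$\operatorname{gap}(N)\ge e^{-C\sqrt N}\qquad\text{for all }N\ge1.$$

*For this target, the least number of switches of an $\varepsilon$-optimal control is $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof* Take $\Lambda$ from the proof of Theorem 5.1, and use the coordinate

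$$x:=\frac{1-\zeta}{1+\zeta}=\tanh(\Lambda s/2).$$

Let $s_k$, $k\ge1$, correspond to $x_k:=x_0e^{-\sqrt k}$. For small $x_0>0$, these points lie in $(0,T)$ and satisfy (10). Let $w$, $\theta$, and $y_d$ be given by that proof. By (12), $|w|\ge c|g|$ and $\theta\ge c$ hold after scaling.

Fix $k\ge1$ and put $\varrho:=\sqrt{k+1/2}$. The value $x=x_0e^{-\varrho}$ corresponds to a point $\hat s_k$ of the interval $I_k:=(s_{k+1},s_k)$. At this point, $|B_j|=|x-x_j|/(x+x_j)$, so

$$-\log|B|=\sum_{j\ge1}Q(|\varrho-\sqrt j|),\qquad Q(r):=\log\coth(r/2).$$

The function $Q$ is positive, decreasing, and integrable on $(0,\infty)$.

If $\sqrt j\le2\varrho$, then $|\varrho-\sqrt j|\ge|k+\frac12-j|/(3\varrho)$. These terms contribute at most

$$2\sum_{i\ge0}Q\Big(\frac{i+1/2}{3\varrho}\Big)\le12\varrho\int_0^\infty Q.$$

The remaining terms contribute at most $\sum_jQ(\sqrt j/2)<\infty$. Since $1-\zeta\ge x$, we conclude that $|w(\hat s_k)|\ge e^{-C\sqrt k}$. As $w$ is Lipschitz continuous and vanishes at the endpoints of $I_k$, it follows, with a larger $C$, that

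$$\int_{I_k}\theta|w|^3\ge e^{-C\sqrt k}.\tag{13}$$

Let $W\in\mathcal F$ have at most $N$ switches. The sign of $w$ alternates on $I_1,\dots,I_{N+2}$. If each of these intervals contained a point outside $Z(W)$, then $W$ would have at least $N+1$ switches. Hence one of them lies in $Z(W)$, and the lower bound follows from (7) and (13). Combining it with Theorem 4.2 gives the last assertion. □

## 7 Stationarity conditions

Consider a local minimizer of a discretization of (P) at which no control bound is active. The multipliers $\mu,\nu$ of the switching constraints are the negative partial gradients of the reduced objective. By [5, Theorem 6.1], they satisfy the conditions of strong stationarity. In particular, $\mu_k\nu_k=0$ for every $k$, which is already required by Mordukhovich-stationarity.

For (P), the corresponding multipliers are $(\mu,\nu):=-J'(\bar W)$. If they are measures, any pointwise form of the condition $\mu_k\nu_k=0$ excludes common atoms.

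**Corollary 7.1** *For the minimizers $\bar W=(\bar U,\bar V)$ constructed in Theorem 5.1 and Example 5.1, $\mu$ and $\nu$ are finite measures concentrated on $\{\bar U=0\}$ and $\{\bar V=0\}$, respectively. At every switching time, they satisfy*

$$\mu(\{s_k\})=-\nu(\{s_k\})>0.$$

*Proof* By (3) and (6), $-J'(\bar W)$ is the $H^1$-inner product with

$$\Phi-\bar W=(\varphi\chi_{\{w<0\}},\,\psi\chi_{\{w>0\}}).$$

We integrate by parts on each nodal interval of $w$. Using (6) and $\varphi'(s_k)=\psi'(s_k)=w'(s_k)$, we obtain

$$\mu=a\chi_{\{w<0\}}\,ds+\sum_k|w'(s_k)|\,\delta_{s_k},\qquad\nu=b\chi_{\{w>0\}}\,ds-\sum_k|w'(s_k)|\,\delta_{s_k},$$

where $\delta_{s_k}$ is the Dirac measure at $s_k$. The series converge, since $w=(\varphi+\psi)/2\in C^2[0,T]$ and $w'(0)=0$ imply $|w'(s_k)|\le Cs_k$. Their coefficients are nonzero because the zeros $s_k$ are simple. □

Thus these unique global minimizers satisfy the pointwise form of weak stationarity. They violate the pointwise forms of both stronger notions from [5] at each switching time.

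## 8 Final remarks

Under (A), condition (1) is the only restriction on how the switching times of solutions of (P) can accumulate. In particular, the number of switches in a convergent discretization admits no mesh-independent bound. If $E$ in Theorem 5.1 is infinite, then along any sequence of discrete switching controls which converges uniformly to the minimizer, this number tends to infinity. On the other hand, Theorem 4.2 shows that few switches are needed to approximate the optimal value.

The lower bounds need some assumption on the heating elements. If $\Omega_u=\Omega_v=\Omega$, then $a$ and $b$ are constant, and Lemma 4.1 shows that each local minimizer has finitely many switches. We have not proved the lower bounds for elements whose boundaries have no flat piece. It also remains open whether $\varepsilon_0$ can be dropped from Theorem 5.1 in every geometry satisfying (A), and what the optimal constant in front of $\sqrt N$ is. Finally, our targets are specially constructed, and we make no claim that infinite switching is typical.
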